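\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{graphicx}
\usepackage{bm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eest}{\epsilon_{\mathrm{est}}}
\newcommand{\eacc}{\epsilon_{\mathrm{inac}}}
\newcommand{\etot}{\epsilon_{\mathrm{tot}}}
\newcommand{\Etot}{E_{\mathrm{tot}}}
\newcommand{\Eagr}{E_{\mathrm{disag}}}
\newcommand{\Eacc}{E_{\mathrm{inac}}}
\newcommand{\Eest}{E_{\mathrm{est}}}
\newcommand{\phat}{\hat{\bm p}}
\newcommand{\ptil}{\tilde{\bm p}}
\newcommand{\pstar}{\bm p^\star}
\newcommand{\pbar}{\bar{\bm p}}
\newcommand{\one}{\bm 1}
\newcommand{\xbar}{\bar x}
\newcommand{\betab}{\bm\beta}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bmin}{\beta_{\min}}
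\newcommand{\tmax}{\tau_{\max}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\begin{document}

\title{A Summation Proof of the Total-Error Bound for Delayed and Quantized Multi-Agent Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consensus-plus-innovations estimators let a network of sensors recover a static state from noisy measurements over links that delay and quantize every message.
Barzegaran and Jafarkhani recently gave explicit, delay-independent bounds on the steady-state disagreement, inaccuracy, and total error of such an estimator.
Their theorem assumes an undirected graph, one unbiased measurement per agent with independent isotropic noise, positive innovation gains, nonnegative update weights, fixed link delays, and bounded quantization errors.
Its proof combines M-matrix theory, an induction over delay windows, a system of inequalities between upper limits, and the reverse Fatou lemma.
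We prove the same theorem, with the same assumptions and constants, without any of these four steps.
We track only the amount by which the root-mean-square deviation of each agent exceeds its claimed bound.
Summing a one-step inequality over agents and time removes the delays and shows that this excess has a finite total, so it tends to zero.
The theorem then follows from the triangle inequality.
\end{abstract}

\begin{IEEEkeywords}
Consensus-plus-innovations, quantization, time delay, positive systems.
\end{IEEEkeywords}

\section{Introduction}
Multi-agent systems can estimate a quantity more accurately than any one of their sensors, provided that the agents share what they measure.
In the \emph{consensus-plus-innovations} approach~\cite{kar2012}, every update moves the estimate of an agent partly toward those of its neighbors and partly toward its own data.
Over a real network, the values of the neighbors arrive late and with finite precision.
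A designer therefore needs to know how much error remains once the transient has passed.

Barzegaran and Jafarkhani~\cite[Theorem~1]{bj2026} answered this question for a constant-gain estimator with nonnegative update weights, and used their bound to choose the links and bit rates of the network.
To our knowledge, theirs is the only existing proof of this bound.
Most of it is spent on the deviation of the estimates from their lossless limit, which is controlled in four steps.
First, M-matrix theory shows that the inverse of a shifted Laplacian is entrywise nonnegative.
Second, an induction over successive delay windows shows that every trajectory is bounded.
Third, the upper limits of the deviations are shown to satisfy a system of linear inequalities, which is solved with the nonnegative inverse.
Fourth, an integrable majorant and the reverse Fatou lemma convert the result into a root-mean-square (RMS) bound.

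The insensitivity of nonnegative iterations to delay has a long history in asynchronous computation~\cite{chazan1969,bertsekas1989,feyz2023} and in positive systems~\cite{haddad2004,briat2013,nam2016,nam2018}.
We borrow two ideas from this literature.
The first is to shift the state by its static bound, as in the work of Nam and coauthors on ultimate bounds for disturbed positive systems; see~\cite[Theorem~3]{nam2018}, and~\cite{nam2016} for such bounds in discrete time.
The second is that a constant delay does not change the total of a nonnegative signal.
This fact underlies the linear Lyapunov--Krasovskii functionals of Haddad and Chellaboina~\cite{haddad2004} and the integral linear constraints of Briat~\cite{briat2013}.
Our contribution is to apply the two ideas to a single deterministic quantity, the \emph{excess} of the RMS deviation over its claimed bound.
For this quantity, one summation does the work of all four steps above.
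The approaches are contrasted in Table~\ref{tab:related_work}.

This paper contributes the following, under the model of Section~\ref{sec:problemdef} and Assumption~\ref{ass:step}:
\begin{itemize}
\item The excess is shown to be summable over time for any fixed link delays (Lemma~\ref{lem:excess}).
\item All four inequalities of~\cite[Theorem~1]{bj2026} are deduced with their original constants. No result of~\cite{bj2026} or of the other cited works is used in the proof (Theorem~\ref{thm:total}).
\item As a supplement, the same one-step inequality is shown to give a geometric rate and to cover bounded time-varying delays (Proposition~\ref{prop:delay}).
\end{itemize}

\begin{table}[t]
    \centering
    \footnotesize
    \caption{Related Work: Ingredients of Delay-Independent Steady-State Bounds.}
    \label{tab:related_work}
    \resizebox{\columnwidth}{!}{%
    \begin{tabular}{lccc}
        \toprule
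        Approach & Treatment of delay & Nonnegative inverse & Passage to RMS \\
        \midrule
        Positive systems~\cite{nam2018} & Comparison system, interval induction & Used & Not treated \\
        Original proof~\cite{bj2026} & Window induction, upper-limit system & Used & Reverse Fatou \\
        This work (Theorem~\ref{thm:total}) & One summation & Not needed & Not needed \\
        \bottomrule
    \end{tabular}}
\end{table}

Section~\ref{sec:problemdef} recalls the model and the error measures.
Section~\ref{sec:framework} introduces the estimator and states the results, and Section~\ref{sec:conclusion} concludes.
The appendix contains all proofs.

\emph{Notation:} Vectors are set in boldface, $\one$ is the vector of ones, $I$ is the identity, and $\Pi=I-\tfrac1N\one\one^\top$.
Sums over $n$ or $m$ run over all $N$ agents.
We write $\|\cdot\|$ for the Euclidean norm and $\rms{\bm y}=(\E\|\bm y\|^2)^{1/2}$ for the RMS norm, i.e., the $L^2$ norm, of a random vector $\bm y$.
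The symbols of~\cite{bj2026} are kept where possible.

\section{Problem Statement}\label{sec:problemdef}
We use the model of~\cite{bj2026}.
Each of $N\ge3$ agents holds one measurement of a fixed unknown state $\pstar\in\mathbb R^r$,
\begin{equation}
    \ptil_n=\pstar+\bm v_n,\qquad \E\bm v_n=\bm 0,\quad \E\bm v_n\bm v_n^\top=\sigma_n^2I,
    \label{eq:obs}
\end{equation}
with independent noise vectors $\bm v_n$ and $\sigma_n>0$.
Let $S=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_N^2)$.

The agents are the vertices of an undirected graph with link set $\mathcal E$.
Its adjacency entries are $a_{n,m}\in\{0,1\}$ with $a_{n,n}=0$, its degrees are $d_n=\sum_ma_{n,m}$, and its Laplacian is $L=\mathrm{diag}(d_1,\ldots,d_N)-[a_{n,m}]$.
Link $(n,m)$ has a fixed integer delay $0\le\tau_{n,m}\le\tmax$ and a resolution of $b_{n,m}$ bits, and $\mathcal B$ is the collection of these resolutions.
For convenience, $\tau_{n,m}=0$ when $(n,m)$ is not a link, and in particular when $m=n$.

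Let $\phat_m[k]$ be the estimate of Agent~$m$ at time $k$.
What its neighbor $n$ receives at time $k$ is
\begin{equation}
\begin{aligned}
    \bm q_{n,m}[k]&=\phat_m[k-\tau_{n,m}]+\bm\epsilon^q_{n,m}[k],\\
    \|\bm\epsilon^q_{n,m}[k]\|&\le c\,2^{-b_{n,m}},
\end{aligned}
    \label{eq:message}
\end{equation}
where $c>0$ is a constant of the quantizer.
As in~\cite[Theorem~1]{bj2026}, the error bound in~\eqref{eq:message} is assumed at every step, i.e., the quantizer does not overload.
The quantization errors may otherwise depend on the measurements in any way.

With the network average $\pbar[k]=\tfrac1N\sum_n\phat_n[k]$, the quantities to be bounded are
\begin{equation}
\begin{aligned}
    \Eest&=\max_{n,m}\limsup_{k\to\infty}\rms{\phat_n[k]-\phat_m[k]},\\
    \Eagr&=\max_n\limsup_{k\to\infty}\rms{\phat_n[k]-\pbar[k]},\\
    \Eacc&=\limsup_{k\to\infty}\rms{\pbar[k]-\pstar},\\
    \Etot&=\max_n\limsup_{k\to\infty}\rms{\phat_n[k]-\pstar}.
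\end{aligned}
    \label{eq:measures}
\end{equation}
They are, in order, the pairwise disagreement, the disagreement, the inaccuracy, and the total error.

\section{Consensus Framework}\label{sec:framework}
The estimator of~\cite{bj2026} starts from $\phat_n[k]=\ptil_n$ for $-\tmax\le k\le0$ and evolves for $k\ge0$ as
\begin{align}
    \nonumber \phat_n[k+1]=\phat_n[k]&-\alpha\sum_ma_{n,m}\big(\phat_n[k]-\bm q_{n,m}[k]\big)\\
    &+\beta_n\big(\ptil_n-\phat_n[k]\big).
    \label{eq:estimator}
\end{align}
The consensus gain $\alpha>0$ and the innovation gains $\betab=[\beta_1,\ldots,\beta_N]^\top$ are restricted only by the following condition from~\cite{bj2026}.
In particular, the inverse-variance profile $\beta_n\propto\sigma_n^{-2}$ used there is allowed but not required.

\begin{assumption}[Positivity]\label{ass:step}
For each agent $n$, $0<\beta_n<1$ and $\alpha d_n+\beta_n\le1$.
\end{assumption}

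With $B=\mathrm{diag}(\betab)$, set
\begin{equation}
    W=I-B-\alpha L,\qquad G=(B+\alpha L)^{-1},\qquad H=GB.
    \label{eq:matrices}
\end{equation}
The inverse exists because $B$ is positive definite and $\bm y^\top L\bm y=\tfrac12\sum_{n,m}a_{n,m}(y_n-y_m)^2\ge0$.
Assumption~\ref{ass:step} makes every entry of $W$ nonnegative.
Since the rows and columns of $L$ sum to zero, both the $n$-th row and the $n$-th column of $W$ sum to $1-\beta_n$.

The quantization loads $\bm q=[q_1,\ldots,q_N]^\top$ and the communication bounds $\bar{\bm x}=[\xbar_1,\ldots,\xbar_N]^\top$ are
\begin{equation}
    q_n=\alpha\sum_ma_{n,m}\,c\,2^{-b_{n,m}},\qquad \bar{\bm x}=G\bm q.
    \label{eq:loads}
\end{equation}
We split the error of Agent~$n$ into a fixed combination of the noise vectors and a deviation $\bm x_n[k]$, defined by
\begin{equation}
    \phat_n[k]-\pstar=\sum_mH_{nm}\bm v_m+\bm x_n[k].
    \label{eq:split}
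\end{equation}
The noise term has a known covariance, so the task is to bound the RMS deviation by $\xbar_n$ in steady state.
To this end, we define the \emph{excess}
\begin{equation}
    z_n[k]=\max\big\{0,\ \rms{\bm x_n[k]}-\xbar_n\big\}.
    \label{eq:excess}
\end{equation}
Its total over the initial history, $\zeta=\sum_n\sum_{k=-\tmax}^{0}z_n[k]$, is finite by~\eqref{eq:obs}.

\begin{lemma}[Total excess]\label{lem:excess}
Under the model of Section~\ref{sec:problemdef} and Assumption~\ref{ass:step},
\begin{equation}
    \sum_n\beta_n\sum_{k=-\tmax}^{\infty}z_n[k]\le\zeta.
    \label{eq:total_excess}
\end{equation}
Consequently, $\limsup_{k\to\infty}\rms{\bm x_n[k]}\le\xbar_n$ for every $n$.
\end{lemma}

Lemma~\ref{lem:excess} can be read as a mass balance.
Quantization creates no new excess, because $\bar{\bm x}$ already accounts for the load $\bm q$.
At each step, Agent~$n$ discards the fraction $\beta_n$ of its excess and shares at most the remainder among itself and its neighbors.
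A delay postpones the arrival of a share but does not enlarge it.
Inequality~\eqref{eq:total_excess} says that the network cannot discard more than it started with.

We now recall the bounds of~\cite{bj2026}.
With $\bm w=\tfrac1NH^\top\one-\betab/(\one^\top\betab)$, the ideal disagreement, the fusion error, and the gain-spread error are
\begin{equation}
\begin{gathered}
    \epsilon_{\mathrm{dis},n}=\sqrt{r\,[\Pi HSH^\top\Pi]_{nn}},\\
    \epsilon_{\mathrm{fus}}=\frac{\sqrt{r\sum_n\beta_n^2\sigma_n^2}}{\sum_n\beta_n},\qquad
    \epsilon_{\mathrm{gs}}=\sqrt{r\,\bm w^\top S\bm w}.
\end{gathered}
    \label{eq:ideal}
\end{equation}
Adding the communication terms gives
\begin{align}
    \tfrac12\eest&=\max_n\Big[\epsilon_{\mathrm{dis},n}+\big(1-\tfrac2N\big)\xbar_n+\tfrac1N\textstyle\sum_m\xbar_m\Big],\label{eq:eest}\\
    \eacc&=\epsilon_{\mathrm{fus}}+\epsilon_{\mathrm{gs}}+\tfrac1N\textstyle\sum_m\xbar_m,\label{eq:eacc}\\
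    \etot&=\tfrac12\eest+\eacc.\label{eq:etot}
\end{align}

\begin{theorem}[Total-error bound~\cite{bj2026}]\label{thm:total}
Consider the estimator~\eqref{eq:estimator} in the model of Section~\ref{sec:problemdef}, and let Assumption~\ref{ass:step} hold.
For every choice of link delays $0\le\tau_{n,m}\le\tmax$,
\begin{equation}
\begin{aligned}
    \Eest&\le\eest, &\quad \Eagr&\le\tfrac12\eest,\\
    \Eacc&\le\eacc, &\quad \Etot&\le\etot.
\end{aligned}
    \label{eq:certificate}
\end{equation}
In a given dimension $r$, the quantities~\eqref{eq:ideal}--\eqref{eq:etot} are determined explicitly by $(L,\mathcal B,\alpha,\betab,S,c)$, without reference to the delays, the measurements, or the trajectory.
\end{theorem}

\begin{remark}[Comparison with the original proof]
Each of the four steps in~\cite{bj2026} disappears for a specific reason.
Because $\bar{\bm x}$ is subtracted at the outset, no system of inequalities is left to solve, and the signs of the entries of $G$ play no role.
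Because only finite sums are rearranged, the trajectories need not be proved bounded first.
Because the excess is defined through the RMS norm, no limit is ever exchanged with an expectation.
The last stage, from Lemma~\ref{lem:excess} to~\eqref{eq:certificate}, is the triangle-inequality computation of~\cite{bj2026}, which we carry out once for a general weight vector.
\end{remark}

\subsection{Effect of the Delays}
Lemma~\ref{lem:excess} uses the fact that each link has a fixed delay and, unlike~\cite[Lemma~2]{bj2026}, it gives no geometric rate.
Neither point affects Theorem~\ref{thm:total}.
Both can be addressed by applying a standard induction to the excess, with the rate of~\cite[Lemma~3.1]{feyz2023}.
Let $\bmin=\min_n\beta_n$ and $\theta=(1-\bmin)^{1/(\tmax+1)}\in(0,1)$.

\begin{proposition}[Time-varying delays]\label{prop:delay}
In the setting of Theorem~\ref{thm:total}, let the delay of each link be any deterministic sequence $\tau_{n,m}[k]\in\{0,\ldots,\tmax\}$.
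Then $\rms{\bm x_n[k]}\le\xbar_n+\zeta\theta^k$ for all $n$ and $k\ge0$, and~\eqref{eq:certificate} remains valid.
\end{proposition}

Proposition~\ref{prop:delay} confines the influence of the delays on the bound to the vanishing term $\zeta\theta^k$.

\section{Conclusion}\label{sec:conclusion}
This paper gave a short, self-contained proof of the total-error bound of Barzegaran and Jafarkhani under its original assumptions.
When the update weights are nonnegative and the quantization errors are bounded, the excess of the RMS deviation over its static bound obeys a homogeneous linear inequality.
For fixed link delays, summing this inequality shows that the excess vanishes.
This summation replaces the M-matrix theory, the window induction, the upper-limit system, and the reverse Fatou lemma.
The bound itself is unchanged, so its conservatism at low bit rates, reported in~\cite{bj2026}, remains to be addressed.

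\appendix

\subsection*{Proof of Lemma~\ref{lem:excess}}
Let $\bm u_n[k]=\alpha\sum_ma_{n,m}\bm\epsilon^q_{n,m}[k]$, so that $\rms{\bm u_n[k]}\le q_n$ by~\eqref{eq:message}.
Since the $n$-th row of $W$ sums to $1-\beta_n$, the update~\eqref{eq:estimator} reads
\begin{align*}
    \phat_n[k+1]-\pstar={}&\sum_mW_{nm}\big(\phat_m[k-\tau_{n,m}]-\pstar\big)\\
    &+\beta_n\bm v_n+\bm u_n[k].
\end{align*}
From $G=(I-W)^{-1}$, we have $H=WH+B$ and $\bar{\bm x}=W\bar{\bm x}+\bm q$.
When~\eqref{eq:split} is substituted, the first identity cancels the noise terms and leaves
\begin{equation*}
    \bm x_n[k+1]=\sum_mW_{nm}\bm x_m[k-\tau_{n,m}]+\bm u_n[k].
\end{equation*}
The triangle inequality, $W_{nm}\ge0$, and the second identity then give
\begin{align*}
    \rms{\bm x_n[k+1]}&\le\sum_mW_{nm}\big(\xbar_m+z_m[k-\tau_{n,m}]\big)+q_n\\
    &=\xbar_n+\sum_mW_{nm}z_m[k-\tau_{n,m}].
\end{align*}
The last sum is nonnegative, and therefore
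\begin{equation}
    z_n[k+1]\le\sum_mW_{nm}z_m[k-\tau_{n,m}],\qquad k\ge0.
    \label{eq:one_step}
\end{equation}
In particular, every $z_n[k]$ is finite.

Fix $K\ge1$ and let $s_n=\sum_{k=-\tmax}^{K}z_n[k]$.
Whatever the delay, $\sum_{k=0}^{K-1}z_m[k-\tau_{n,m}]$ consists of distinct terms of $s_m$, so it is at most $s_m$.
Summing~\eqref{eq:one_step} over all $n$ and $0\le k<K$ thus gives
\begin{equation*}
    \sum_ns_n-\zeta\le\sum_{n,m}W_{nm}s_m=\sum_m(1-\beta_m)s_m.
\end{equation*}
Hence $\sum_n\beta_ns_n\le\zeta$ for every $K$, which is~\eqref{eq:total_excess}.
As $\beta_n>0$, the series $\sum_kz_n[k]$ converges, so $z_n[k]\to0$.
The last claim follows from $\rms{\bm x_n[k]}\le\xbar_n+z_n[k]$. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:total}}
For $\bm y\in\mathbb R^N$, define the norm $\|\bm y\|_S=\sqrt{r\,\bm y^\top S\bm y}$.
By~\eqref{eq:obs} and independence, $\rms{\sum_my_m\bm v_m}=\|\bm y\|_S$.
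Therefore, \eqref{eq:split}, the triangle inequality, and Lemma~\ref{lem:excess} give
\begin{multline}
    \limsup_{k\to\infty}\Big\|\sum_my_m\big(\phat_m[k]-\pstar\big)\Big\|_{\mathrm{rms}}\\
    \le\|H^\top\bm y\|_S+\sum_m|y_m|\,\xbar_m.
    \label{eq:weights}
\end{multline}

\emph{Disagreement:} Let $\bm y$ be the $n$-th column of $\Pi$.
The sum on the left of~\eqref{eq:weights} is $\phat_n[k]-\pbar[k]$.
The right side is $\epsilon_{\mathrm{dis},n}+(1-\tfrac1N)\xbar_n+\tfrac1N\sum_{m\ne n}\xbar_m$, which equals the bracket in~\eqref{eq:eest}.
Thus, $\Eagr\le\tfrac12\eest$.

\emph{Inaccuracy:} Let $\bm y=\one/N$.
The sum on the left is $\pbar[k]-\pstar$.
Since $H^\top\bm y=\betab/(\one^\top\betab)+\bm w$, we have $\|H^\top\bm y\|_S\le\epsilon_{\mathrm{fus}}+\epsilon_{\mathrm{gs}}$.
Thus, $\Eacc\le\eacc$.

Adding and subtracting $\pbar[k]$ in~\eqref{eq:measures} gives $\Eest\le2\Eagr\le\eest$ and $\Etot\le\Eagr+\Eacc\le\etot$.
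The final assertion is read off from~\eqref{eq:matrices}, \eqref{eq:loads}, and~\eqref{eq:ideal}--\eqref{eq:etot}. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:delay}}
Inequality~\eqref{eq:one_step} concerns a single update, so it holds with $\tau_{n,m}[k]$ in place of $\tau_{n,m}$.
For $-\tmax\le k\le0$, we have $z_n[k]\le\zeta\le\zeta\theta^k$.
If $z_m[j]\le\zeta\theta^j$ for all $m$ and $-\tmax\le j\le k$, where $k\ge0$, then~\eqref{eq:one_step} gives $z_n[k+1]\le(1-\bmin)\zeta\theta^{k-\tmax}=\zeta\theta^{k+1}$.
By induction, $z_n[k]\le\zeta\theta^k$ for all $k$, which proves the first claim.
In particular, $\limsup_k\rms{\bm x_n[k]}\le\xbar_n$, and the proof of Theorem~\ref{thm:total} uses nothing else about the dynamics. \hfill$\blacksquare$

\end{document}
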